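\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,mathtools,hyperref}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A valid p-value with sharp asymptotics for the mean of i.i.d.\ bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a non-randomized p-value for the mean of i.i.d.\ bounded losses that is valid at every sample size. It never exceeds the Pelekis--Ramon--Wang p-value of \cite{alvarez}, nor $1+n^{-2}$ times Gaffke's p-value. At every continuous alternative, one borderline case excepted, it is asymptotically smaller than Gaffke's by an explicit factor, which is either a constant larger than one or of order $\sqrt n$. No valid p-value achieves a larger factor, even if it is designed for the given alternative. When the losses stay below the tested risk level, the gain of order $\sqrt n$ holds over \emph{every} p-value that is valid under independence alone. We also give a closed-form p-value with a gain of this order.
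\end{abstract}

\section{Introduction}

A statistic $p$ is a valid p-value if $\Prob(p\le\delta)\le\delta$ for all $\delta\in(0,1)$ and all laws in the null hypothesis. Calibration methods such as \cite{ltt} pass many such statistics to a multiple testing procedure, which may compare them with very small thresholds. It therefore matters how small a valid p-value can be.

Let $L_1,\dots,L_n$ be i.i.d.\ losses in $[0,1]$, with mean $R$ and sample mean $\hat R$. For a fixed $\alpha\in(0,1)$ we test
\begin{equation}\label{hyp}
H_0:R>\alpha\quad\text{vs.}\quad H_1:R\le\alpha .
\end{equation}
Alvarez \cite{alvarez} derived a valid p-value from an inequality of Pelekis, Ramon and Wang \cite{prw}. With $k=\lceil n\hat R\rceil$, it equals
\begin{equation}\label{prw}
p_{PRW}=\frac{\alpha(n-k)}{n\alpha-k}\,\Prob\{Bin(n,\alpha)\le k\}
\end{equation}
if $n\hat R<\lceil n\alpha\rceil-1$, and it is at least one otherwise.

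Other p-values use the whole sample. They include those based on betting \cite{wsr,mtr}, the leave-one-out p-values of Zhu and Duchi \cite{zd}, and Gaffke's statistic $K$ \cite{gaffke}, whose validity was proved by Vlassis and Thomas \cite{vt}. The work closest to ours is that of Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{ming}. They show that $K$ is first-order efficient in the Gaussian, moderate and large deviation regimes, and they construct valid rules that are smaller than $K$ on some samples. They also show that, on samples with all $L_i\le\alpha$, no non-randomized rule that is valid under independence is smaller than $K$.

None of these p-values needs the losses to share a common law. We use that assumption to determine by what factor $K$ can be improved at a fixed alternative, and we attain this factor with a single statistic. The factor is unbounded when $\E[(1-\alpha)/(1-L_1)]<1$, that is, for small losses. This is the situation emphasized in \cite{alvarez}.

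The construction adapts the idea of Berger and Boos \cite{bb} of maximizing over a confidence set for a nuisance parameter. Here the confidence set concerns a reweighted null law, which makes its cost negligible even at exponentially small levels. The term $n^{-1/2}$ that we recover is of the kind studied by Bahadur and Ranga Rao \cite{br} and Talagrand \cite{tal}. Our lower bounds refine the classical change of measure argument for Bahadur slopes \cite{rag}.

\section{Main results}

Put $b\coloneqq1/(1-\alpha)$ and $X_i\coloneqq b(1-L_i)\in[0,b]$. Let $\mathcal P$ be the set of laws on $[0,b]$ with mean at most one. It contains the law of $X_1$ under $H_0$. Conversely, a p-value that is valid for $H_0$ is valid on all of $\mathcal P$, as one sees by mixing in a vanishing mass at $0$. For $x\in[0,b]^n$, Gaffke's statistic is
\[
K(x)\coloneqq\Prob\Big\{\sum_{i=1}^n(x_i-1)E_i\le E_0\Big\},
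\]
where $E_0,\dots,E_n$ are independent standard exponential variables. It is non-increasing in each $x_i$ and equals $1/\prod_ix_i$ when all $x_i\ge1$. In particular $K\ge b^{-n}$.

\begin{theorem}[Vlassis and Thomas \cite{vt}]\label{vt}
If $X_1,\dots,X_n$ are independent and non-negative with means at most one, then $\Prob\{K(X)\le\delta\}\le\delta$ for all $\delta\in[0,1]$.
\end{theorem}

We first show that $K$ lies below \eqref{prw} with some room to spare.

\begin{lemma}\label{cmp}
If $k$ is an integer with $1\le k<n\alpha$ and $\sum_iL_i\le k$, then
\[
\Big(1+\frac{1-\alpha}{n^2}\Big)K(X)<\frac{\alpha(n-k)}{n\alpha-k}\,\Prob\{Bin(n,\alpha)\le k\}.
\]
\end{lemma}

\begin{proof}
In this proof we regard $K$ as a function of $y_i=\alpha-L_i\in[\alpha-1,\alpha]$. Let $M_n=n\alpha-Bin(n,\alpha)$. We claim that for every convex non-decreasing $g\ge0$,
\begin{equation}\label{cvx}
K(y)\,g\Big(\sum_iy_i\Big)\le\E g(M_n).
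\end{equation}
We use induction on $n$. If $n=0$ or all $y_i\le0$, the claim follows from Jensen's inequality. If $y_i>0>y_j$, then $y_iE_i+y_jE_j$ is a mixture of $y_iE_i$ and $y_jE_j$, and
\[
K(y)=\frac{y_i}{y_i-y_j}K(y_{-j})+\frac{-y_j}{y_i-y_j}K(y_{-i}),
\]
where $y_{-i}$ omits coordinate $i$. If all $y_i\ge0$, then $K(y)=\frac{1-\alpha}{1-\alpha+y_n}K(y_{-n})$. In these two cases, apply the induction hypothesis to $g$ shifted by the omitted coordinate. This bounds the left side of \eqref{cvx} by $\E g(M_{n-1}+Y)$, where $Y$ is independent of $M_{n-1}$, has mean zero, and takes values in $\{y_j,y_i\}$ or $\{\alpha-1,y_n\}$ respectively. By convexity the expectation can only increase when $Y$ is replaced by the mean-zero variable on $\{\alpha-1,\alpha\}$. This proves \eqref{cvx}.

Let $F$ be the CDF of $Bin(n,\alpha)$. Comparing consecutive binomial masses gives $F(j-1)\le\frac{k(1-\alpha)}{(n-k+1)\alpha}F(j)$ for $j\le k$. Taking $g(u)=(u-n\alpha+k+1)_+$ and summing a geometric series,
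\[
K\le\sum_{j=0}^kF(j)\le\frac{\alpha(n-k+1)}{n\alpha-k+\alpha}F(k).
\]
The ratio of \eqref{prw} to the last expression is $1+\frac{k(1-\alpha)}{(n\alpha-k)(n-k+1)}>1+\frac{1-\alpha}{n^2}$.
\end{proof}

\paragraph{The p-value.}
Fix numbers $0<\varepsilon_n\le(1-\alpha)/n^2$ with $\log(1/\varepsilon_n)=o(n)$. Define $d_n>0$ by $2n(n+1)e^{-2nd_n^2}=\varepsilon_n$, so that $d_n\to0$. For $s\in[0,1]$ let
\[
r_s(z)\coloneqq1-s+sz,\qquad \Lambda_s(x)\coloneqq\sum_{i=1}^n\log r_s(x_i).
\]
Let $\hat s$ be the smallest maximizer of $\Lambda_s(x)$ over $s\in\{0,\frac1n,\dots,1\}$, and put
\[
T(x)\coloneqq e^{-\Lambda_{\hat s}(x)},\qquad \tau(x)\coloneqq\min\{K(x),\,e^{-\Lambda_1(x)}/n\}.
\]
Write $\hat F$ for the empirical CDF of $x$. A law $P\in\mathcal P$ is \emph{compatible} with $x$ if
\[
\sup_{z\in[0,b]}\Big|\hat F(z)-\int_{[0,z]}r_{\hat s}\,dP\Big|\le d_n .
\]
The sample $x$ is \emph{flagged at level} $\delta\in(0,1)$ if either $K(x)\le\delta$, or $T(x)\le n\delta$ and
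\begin{equation}\label{flag}
P^n\{x':K(x')\le\delta\ \text{ or }\ \tau(x')\le\tau(x)\}\le\delta\quad\text{for every $P$ compatible with $x$.}
\end{equation}
Let $\tilde p_n(x)$ be the supremum of $b^{-n}$ and of all levels at which $x$ is not flagged.\footnote{The sets $\{\tilde p_n>u\}$ are projections of Borel sets, so $\tilde p_n$ is universally measurable.} Our p-value is
\[
p_n\coloneqq\begin{cases}(1-\alpha)^n&\text{if }L_1=\dots=L_n=0,\\ \min\{1,(1+\varepsilon_n)\tilde p_n(X)\}&\text{otherwise.}\end{cases}
\]

\paragraph{The gain.}
Let $Q$ be the law of $X_1$ under an alternative with $R<\alpha$, and put
\[
H\coloneqq\E_Q[1/X_1]=\E\frac{1-\alpha}{1-L_1}\in(0,\infty].
\]
The function $s\mapsto\E_Q\log r_s(X_1)$ is strictly concave. Its derivative is positive at $0$ and tends to $1-H$ at $1$. Its maximizer $s_*$ therefore lies in $(0,1)$ if $H>1$ and equals $1$ if $H\le1$. This dichotomy is familiar from Honda and Takemura \cite{ht}. Set
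\[
\xi\coloneqq\log r_{s_*}(X_1),\qquad \zeta\coloneqq\frac{X_1-1}{r_{s_*}(X_1)},\qquad I\coloneqq\E_Q\xi>0,\qquad\sigma^2\coloneqq\mathrm{Var}_Q\,\xi<\infty .
\]
If $H>1$, then $\E_Q\zeta=0$, and we let $v\coloneqq\E_Q\zeta^2$ and $P_*\coloneqq Q/r_{s_*}$. If $H\le1$, we let $P_*$ be $Q/r_1$ together with an atom of mass $1-H$ at $0$. In both cases $P_*$ has mean one and is the only probability law with $r_{s_*}P_*=Q$.

We call $Q$ \emph{regular} if $H\ne1$ and $\xi$ is non-lattice, that is, not concentrated on an arithmetic progression. The second condition holds whenever the losses are not purely discrete. For regular $Q$ define
\begin{equation}\label{gain}
G_n\coloneqq\begin{cases}\dfrac{\E_Q[\xi\zeta]}{s_*(1-s_*)\,v}&\text{if }H>1,\\[3mm] \sigma\sqrt{2\pi n}&\text{if }H<1.\end{cases}
\end{equation}
The first expression exceeds one. Indeed, with $r=r_{s_*}(X_1)\ge1-s_*$, its numerator minus its denominator is the covariance of $\zeta=(1-1/r)/s_*$ and $\log r+(1-s_*)/r$, and both are strictly increasing in $r$.

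For example, if $\alpha=1/2$ and the losses have density $3/2-\ell$ on $[0,1]$, then $s_*=1/2$ and $G_n\approx1.8$. If $\alpha=0.1$ and the losses are uniform on $[0,0.15]$, then $H<1$.

\subsection{Outline}

\begin{itemize}
\item Condition \eqref{flag} spends the error probability that Gaffke's test leaves unused under $P$. Lemma \ref{size} shows that ignoring the incompatible laws costs only a factor $1+\varepsilon_n$.
\item Under $Q$, the compatible laws converge to $P_*$. Lemma \ref{alt} describes the observed value of $K$, and Lemma \ref{null} measures the unused probability near $P_*$. These two lemmas are proved in the Appendix.
\item Theorem \ref{main} combines these facts. Its lower bounds use validity at the single law $P_*$.
\end{itemize}

\begin{lemma}\label{size}
We have $b^{-n}\le\tilde p_n\le K$, and $P^n\{\tilde p_n\le\delta\}\le(1+\varepsilon_n)\delta$ for all $P\in\mathcal P$ and $\delta\in(0,1)$.
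\end{lemma}

\begin{proof}
The first claim holds because $x$ is flagged at all levels $\delta\ge K(x)$. Now fix $P$ and $\delta$. The set $U$ of real $u$ with $P^n\{K\le\delta\text{ or }\tau\le u\}\le\delta$ is closed downwards, and it contains the negative numbers by Theorem \ref{vt}. By monotone convergence,
\[
P^n\{K\le\delta\text{ or }\tau\in U\}\le\delta .
\]
A flagged sample outside this event has $T\le n\delta$, and $P$ is not compatible with it. For each grid value $s$,
\[
P^n\{\hat s=s,\ T\le n\delta,\ P\text{ not compatible}\}\le n\delta\,(r_sP)^n\{\hat s=s,\ P\text{ not compatible}\}\le2n\delta e^{-2nd_n^2}.
\]
For the last step, note that $r_sP$ has mass at most one, and place the missing mass at $b+1$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} then bounds by $2e^{-2nd_n^2}$ the probability that the empirical and true CDFs differ by more than $d_n$.

Summing over the $n+1$ values of $s$, a sample is flagged at level $\delta$ with probability at most $(1+\varepsilon_n)\delta$. Finally, if $\tilde p_n\le\delta$, the sample is flagged at every level $\delta'>\delta$. Let $\delta'\downarrow\delta$.
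\end{proof}

\begin{lemma}\label{alt}
Let the $X_i$ have a regular law $Q$. If $H<1$, then $K=(1+o_{\Prob}(1))e^{-\Lambda_1}$. If $H>1$, then
\[
K=(1+o_{\Prob}(1))\,\frac{\exp\{-\Lambda_{s_*}-Z_n^2/(2v)\}}{s_*(1-s_*)\sqrt{2\pi nv}},\qquad Z_n\coloneqq\frac1{\sqrt n}\sum_{i=1}^n\frac{X_i-1}{r_{s_*}(X_i)} .
\]
\end{lemma}

\begin{lemma}\label{null}
Let $Q$ be regular. Suppose that, along some sequence of sample sizes, $P_n\in\mathcal P$ converges weakly to $P_*$ and $n^{-1}\log u_n\to-I$.
\begin{enumerate}
\item[(i)] If $H>1$, then $P_n^n\{K\le u_n\}\le(1+o(1))u_n/G_n$ and $P_n^n\{e^{-\Lambda_1}\le nu_n\}=o(u_n)$.
\item[(ii)] If $H<1$, then $P_n^n\{K\le u_n\}=o(u_n)$ and $P_n^n\{e^{-\Lambda_1}\le u_n\}\le(1+o(1))u_n/G_n$.
\end{enumerate}
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $L_1,\dots,L_n$ be i.i.d.\ in $[0,1]$ and let $\alpha\in(0,1)$.
\begin{enumerate}
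\item[(a)] For every $n$, the statistic $p_n$ is a valid p-value for \eqref{hyp}.
\item[(b)] On every sample, $p_n\le p_{PRW}$ and $p_n\le(1+\varepsilon_n)K$.
\item[(c)] Under every regular alternative and for every $\eta>0$,
\[
\lim_{n\to\infty}\Prob\{p_n\le(1+\eta)K/G_n\}=1 .
\]
\item[(d)] Fix a regular alternative. Let $p_n'$ be any valid p-values for \eqref{hyp}, which may be randomized and may depend on this alternative. Under the alternative, for every $\eta\in(0,1)$,
\[
\limsup_{n\to\infty}\Prob\{p'_n\le(1-\eta)K/G_n\}<1 ,
\]
and $p_n/p_n'$ is bounded in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\delta\in(0,1)$. If $\delta\ge(1+\varepsilon_n)b^{-n}$, then $p_n\le\delta$ implies $\tilde p_n\le\delta/(1+\varepsilon_n)$, and Lemma \ref{size} applies. For smaller $\delta$, the event $p_n\le\delta$ requires that $\delta\ge b^{-n}$ and that all $X_i=b$. By Markov's inequality its probability is at most $b^{-n}$.

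(b) The second bound follows from $\tilde p_n\le K$. The first is an equality if all losses vanish and $p_{PRW}<1$, and it is trivial if $p_{PRW}\ge1$. In the other cases it follows from the second bound and Lemma \ref{cmp}.

(c) The following limits hold in probability:
\begin{equation}\label{typ}
\begin{gathered}
\sup_z|\hat F(z)-Q[0,z]|\to0,\qquad\hat s\to s_*,\qquad\frac{\log K}{n}\to-I,\qquad\frac{TG_n}{nK}\to0,\\
nKe^{\Lambda_1}\to0\ \text{ if }H>1,\qquad Ke^{\Lambda_1}\to1\ \text{ if }H<1 .
\end{gathered}
\end{equation}
The first two follow from the law of large numbers and the concavity of $\Lambda_s$ in $s$. The others follow from Lemma \ref{alt} and two observations. First, $T\le Ce^{-\Lambda_{s_*}}$ for large $n$, because the grid contains $1$ and has mesh $1/n$. Second, $\E_Q\log X_1<I$ when $H>1$.

By passing to almost surely convergent subsequences, it suffices to consider a deterministic sequence of samples $x=x^{(n)}$ satisfying \eqref{typ} and to prove $\limsup\tilde p_n(x)G_n/K(x)\le1$. Suppose this fails. Since $I<\log b$, the floor $b^{-n}$ is $o(K(x)/G_n)$. So for some $\eta>0$, along a subsequence, $x$ is not flagged at a level $\delta_n$ with
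\[
(1+\eta)K(x)/G_n\le\delta_n<K(x).
\]
By \eqref{typ}, $T(x)\le n\delta_n$ for large $n$. Hence \eqref{flag} fails for some compatible law $P_n$. Compatibility and \eqref{typ} show that every weak limit point $P$ of $(P_n)$ satisfies $r_{s_*}P=Q$. Thus $P_n\to P_*$ weakly.

Case 1: $H>1$. Put $u_n=K(x)$. As $\delta_n$ and $\tau(x)$ are at most $u_n$, the event in \eqref{flag} is contained in $\{K\le u_n\}\cup\{e^{-\Lambda_1}\le nu_n\}$. By Lemma \ref{null}(i), its probability is at most $(1+o(1))K(x)/G_n$.

Case 2: $H<1$. Put $u_n=e^{-\Lambda_1(x)}$. For large $n$ we have $\tau(x)\le u_n/n\le\delta_n$, so the event is contained in $\{K\le\delta_n\}\cup\{e^{-\Lambda_1}\le u_n\}$. Lemma \ref{null}(ii), applied to $\delta_n$ and to $u_n$, bounds its probability by $o(\delta_n)+(1+o(1))K(x)/G_n$.

In both cases the probability is eventually below $\delta_n$, which contradicts the choice of $P_n$.

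(d) Write $\Lambda=\Lambda_{s_*}$, so that $Q^n=e^{\Lambda}P_*^n$. Probabilities include any randomization used by $p_n'$. By Lemma \ref{alt} and the central limit theorem,
\begin{equation}\label{joint}
\Big(\frac{-\log K-nI}{\sqrt n},\ \frac{G_ne^{-\Lambda}}{\sqrt n\,K}\Big)\Longrightarrow(N,Y),
\end{equation}
where $N$ is centered normal with variance $\sigma^2$. If $H<1$, then $Y=\sigma\sqrt{2\pi}$. If $H>1$, then $Y=\sigma\sqrt{2\pi}\,\varrho\,e^{Z^2/(2v)}$, where $(N,Z)$ is centered Gaussian with the covariance of $(\xi,\zeta)$ and $\varrho>0$ is its correlation. A Gaussian integral gives $\E[e^{Z^2/(2v)}\mid N]=\varrho^{-1}e^{N^2/(2\sigma^2)}$. So in both cases $\E[Y\mid N]\ge\sigma\sqrt{2\pi}$.

Let $q_n=(1-\eta)K/G_n$ and $A_n=\{p_n'\le q_n\}$, and suppose that $Q^n(A_n)\to1$ along a subsequence. For every $t>0$, validity at $P_*$ gives
\[
1\ge e^tP_*^n\{p_n'\le e^{-t}\}\ge\E_Q\big[e^{t-\Lambda};\,A_n,\ t\le-\log q_n\big].
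\]
Fix $h>0$ and integrate over $nI-h\sqrt n-\log n\le t\le nI+h\sqrt n$. This yields
\[
2h\sqrt n+\log n\ge\Big(1-\frac1n\Big)\E_Q\Big[\frac{e^{-\Lambda}}{q_n};\,A_n,\ |\log q_n+nI|<h\sqrt n\Big].
\]
Divide by $\sqrt n$. By \eqref{joint} and Fatou's lemma,
\[
2h(1-\eta)\ge\E[Y;|N|<h]\ge\sigma\sqrt{2\pi}\,\Prob\{|N|<h\}.
\]
The right side is $2h(1+o(1))$ as $h\to0$, a contradiction.

For the last claim, validity at $P_*$ gives, for every integer $j$ and every $\theta>0$,
\[
Q^n\{j\le\Lambda<j+1,\ p_n'\le\theta e^{-\Lambda}/\sqrt n\}\le e^{j+1}P_*^n\{p_n'\le\theta e^{-j}/\sqrt n\}\le e\theta/\sqrt n .
\]
Sum over the intervals that meet $[nI-M\sqrt n,nI+M\sqrt n]$, and use Chebyshev's inequality outside this range. For every $M>0$,
\begin{equation}\label{low}
Q^n\{p_n'\le\theta e^{-\Lambda}/\sqrt n\}\le(2M+2)e\theta+\sigma^2/M^2 .
\end{equation}
By (c) and \eqref{joint}, $p_n=O_{\Prob}(e^{-\Lambda}/\sqrt n)$. Together with \eqref{low}, this shows that $p_n/p_n'$ is bounded in probability.
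\end{proof}

\begin{corollary}
Let $p_n'$ be p-values, possibly randomized, that are valid for all independent losses in $[0,1]$ with mean $\alpha$. Under every regular alternative with $L_1\le\alpha$ almost surely, $p_n/p_n'=O_{\Prob}(n^{-1/2})$.
\end{corollary}

\begin{proof}
We use the argument of \cite[Proposition 3.12]{ming}. For $x\in[1,b]^n$, independent mean-one variables on $\{0,x_i\}$ produce the sample $x$ with probability $K(x)$. So at this sample, $p_n'\le\theta K(x)$ has probability at most $\theta$. Hence $K/p_n'$ is bounded in probability. Since $H<1$, Theorem \ref{main}(c) completes the proof.
\end{proof}

\section{Remarks on FWER control and computation}

The Bonferroni, Holm, fixed sequence and fallback procedures control the family-wise error rate (FWER) whenever each input is valid. Their rejection sets can only grow when the inputs decrease. By Theorem \ref{main}(a) and (b), replacing $p_{PRW}$ with $p_n$ therefore keeps the FWER guarantee and loses no rejection.

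Theorem \ref{main} has two limitations. Its sharp constant is proved only for regular alternatives. Also, \eqref{flag} involves a maximization over laws, for which we have no efficient algorithm. If one gives up the sharp constant and part (b), the optimal order is available in closed form.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample and let $\beta_l\coloneqq\binom nl2^{-n}$. If $X_{(1)}>0$, put
\[
\rho_0\coloneqq1,\qquad\rho_l\coloneqq\frac1l\sum_{i=1}^l\frac{X_{(i)}}{X_{(l)}},\qquad
p_n^\circ\coloneqq\Big(\prod_{i=1}^n\frac{1-\alpha}{1-L_i}\Big)\max_{0\le l\le n}\sum_{j=0}^l\beta_{l-j}\,\rho_l^{\,j}.
\]
Otherwise put $p_n^\circ\coloneqq1$. The proof of the next theorem uses a chain argument of the kind associated with the Littlewood--Offord problem \cite{erdos}.

\begin{theorem}
The statistic $p_n^\circ$ is a valid p-value for \eqref{hyp}, and so is $\min\{K/(1-\theta),\,p_n^\circ/\theta\}$ for each fixed $\theta\in(0,1)$. Under every continuous alternative with $R<\alpha$, the ratio of this minimum to any sequence of valid p-values is bounded in probability.
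\end{theorem}

\begin{proof}
Let $\delta\in(0,1)$ and let $P\in\mathcal P$ have mean $\mu$. We may assume $\mu>0$. Write the law $r_1P/\mu$ as the equal mixture of a law on $(0,c]$ and a law on $[c,b]$, where $c$ is a median. Draw independent samples $X_i^-$ and $X_i^+$ from these two laws. Let $x^{l}=(X_1^-,\dots,X_l^-,X_{l+1}^+,\dots,X_n^+)$ and $w_l=1/\prod_ix_i^{l}$. Since $p_n^\circ$ is symmetric,
\[
P^n\{p_n^\circ\le\delta\}=\mu^n\sum_{l=0}^n\beta_l\,\E[w_l;\,p_n^\circ(x^{l})\le\delta]\le\E\sum_{l=0}^{\lambda}\beta_lw_l ,
\]
where $\lambda$ is the largest $l$ with $p_n^\circ(x^{l})\le\delta$, or $-1$ if there is none.

Let $\mathcal F_l$ be generated by the multiset $\{X_1^-,\dots,X_l^-\}$ and by the $X_i^\pm$ with $i>l$. Then $\{\lambda=l\}\in\mathcal F_l$, and $w_{l-j}\le w_l\prod_{l-j<i\le l}(X_i^-/c)$. Given $\mathcal F_l$, this product runs over a uniformly chosen $j$-subset of the $l$ smallest entries of $x^{l}$, all of which are at most $c$. By Maclaurin's inequality its conditional mean is at most $\rho_l(x^{l})^j$. Thus, on $\{\lambda=l\}$,
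\[
\E\Big[\sum_{j=0}^l\beta_{l-j}w_{l-j}\,\Big|\,\mathcal F_l\Big]\le p_n^\circ(x^{l})\le\delta .
\]
So $p_n^\circ$ is valid. The minimum is valid by Theorem \ref{vt} and a union bound.

The proof of \eqref{low} did not use regularity. It therefore remains to show that the minimum is $O_{\Prob}(e^{-\Lambda_{s_*}}/\sqrt n)$. For $H>1$ this follows from Lemma \ref{alt}. For $H\le1$ we bound the sums in $p_n^\circ$. Those with $l\le n/4$ are exponentially small. For $l>n/4$,
\[
1-\rho_l\ge\frac{\lfloor n/8\rfloor}{n}\Big(1-\frac{X_{(\lfloor n/8\rfloor)}}{X_{(\lceil n/4\rceil)}}\Big).
\]
As $Q$ is continuous, the right side almost surely has a positive lower limit. These sums are therefore at most $\max_i\beta_i/(1-\rho_l)=O(n^{-1/2})$.
\end{proof}

\newpage
\section*{Appendix}

Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and $Q$, and $n$ is large. Primes on $\Lambda$ and $\kappa$ denote derivatives in $s$.

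\subsection*{Saddlepoint estimates for $K$}

Append $x_0=0$ to the sample. For $s\in[0,1)$ put
\[
\tilde\Lambda_s\coloneqq\Lambda_s+\log(1-s),\qquad W_s\coloneqq\sum_{i=0}^n\frac{x_i-1}{r_s(x_i)}E_i .
\]
Changing the rate of each $E_i$ to $r_s(x_i)$ gives
\begin{equation}\label{tilt}
K=e^{-\tilde\Lambda_s}\,\E[e^{sW_s};W_s\le0].
\end{equation}
Each $W_s$ has a log-concave density. A log-concave density with mean zero and variance one is at most $1$, and on $[-1/9,1/9]$ it is at least a positive absolute constant \cite[Section 5]{lv}.

Let $\tilde s$ maximize $\tilde\Lambda_s$ on $[0,1)$. If $\tilde s=0$, then $\E W_0\le0$, and so $K\ge c$. If $\tilde s>0$, then $W_{\tilde s}$ has mean zero and variance $V\coloneqq-\tilde\Lambda''_{\tilde s}\ge1$. The vanishing of the mean says that $\sum_{i=0}^n1/r_{\tilde s}(x_i)=n+1$, and the largest term of this sum is $1/(1-\tilde s)$. Hence $\tilde s^2V=\sum_{i=0}^nr_{\tilde s}(x_i)^{-2}-(n+1)\le(n+1)\tilde s/(1-\tilde s)$. Together with \eqref{tilt}, this gives
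\begin{equation}\label{crude}
K\ge\frac{c\,e^{-\tilde\Lambda_{\tilde s}}}{\sqrt V},\qquad 1-\tilde s\ge\frac1{n+1},\qquad\tilde s(1-\tilde s)V\le n+1 .
\end{equation}

Now take any sequence of samples for which $\tilde s$ stays in a compact subset of $(0,1)$ and $V\to\infty$. The coefficients of $W_{\tilde s}$ are bounded by some $B$, so $W_{\tilde s}/\sqrt V$ is asymptotically standard normal. The modulus of its characteristic function at $\theta$ is at most $(1+B^2\theta^2/V)^{-V/(2B^2)}$. By Fourier inversion and dominated convergence, its density converges uniformly. Thus \eqref{tilt} yields
\begin{equation}\label{sharp}
K=(1+o(1))\frac{e^{-\tilde\Lambda_{\tilde s}}}{\tilde s\sqrt{2\pi V}} .
\end{equation}

\subsection*{Proof of Lemma \ref{alt}}

Let $H>1$. Then $\tilde\Lambda'_{s_*}=\sqrt nZ_n+O(1)$, and $\tilde\Lambda_s''=-n(v+o_{\Prob}(1))$ uniformly on shrinking neighborhoods of $s_*$. By concavity, $\tilde s=s_*+O_{\Prob}(n^{-1/2})$ and
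\[
\tilde\Lambda_{\tilde s}=\Lambda_{s_*}+\log(1-s_*)+Z_n^2/(2v)+o_{\Prob}(1).
\]
Now apply \eqref{sharp}.

Let $H<1$. Integrating out $E_0$ gives $K=\E\min\{1,e^{-\sum_{i=1}^n(x_i-1)E_i}\}$. Changing the rate of $E_i$ to $x_i$, we obtain
\[
\Prob\Big\{\sum_{i=1}^n(1-1/x_i)E_i\ge0\Big\}\le Ke^{\Lambda_1}\le1 .
\]
The i.i.d.\ variables $(1-1/X_i)E_i$ have mean $1-H>0$, so the left side tends to one in probability.\hfill$\square$

\subsection*{A local limit bound}

We need the following variant of Stone's local limit theorem \cite{stone} for triangular arrays. Suppose that $(\xi_n,\zeta_n)$ have bounded fourth moments and converge in law to a pair whose first coordinate is non-lattice. Let $(N,Z)$ be centered Gaussian with the covariance of the limit pair, and let $\varphi$ be the density of $N$. Let $(S_n,U_n)$ be the centered sum of $n$ independent copies of $(\xi_n,\zeta_n)$. If $a_n/\sqrt n\to a$ and $J\subseteq\mathbb R$ is closed, then
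\begin{equation}\label{llt}
\limsup_n\sqrt n\,\E\big[e^{a_n-S_n};\,S_n\ge a_n,\ U_n/\sqrt n\in J\big]\le\varphi(a)\,\Prob\{Z\in J\mid N=a\}.
\end{equation}

To prove this, fix $\eta>0$. By \cite{gv} there is a continuous function $f(t)\ge e^{-t}1_{t\ge0}$ with $\int f\le1+\eta$ whose Fourier transform $\hat f$ has compact support. Let $\chi_n$ be the characteristic function of one centered summand. For fixed $w$,
\[
\sqrt n\,\E\big[f(S_n-a_n)e^{iwU_n/\sqrt n}\big]=\frac1{2\pi}\int\hat f\Big(\frac\theta{\sqrt n}\Big)e^{-i\theta a_n/\sqrt n}\chi_n\Big(\frac\theta{\sqrt n},\frac w{\sqrt n}\Big)^nd\theta .
\]
For small $c_0>0$ and $|\theta|\le c_0\sqrt n$, Taylor's formula bounds $|\chi_n|^n$ by a multiple of $e^{-c_0\theta^2}$. On the rest of the support, $|\chi_n|$ stays bounded away from one, because $\chi_n$ converges locally uniformly and the first limit coordinate is non-lattice. So the right side tends to $(\int f)\,\varphi(a)\,\E[e^{iwZ}\mid N=a]$. L\'evy's continuity theorem for finite measures and the portmanteau theorem now give \eqref{llt} up to the factor $1+\eta$. Let $\eta\to0$.

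\subsection*{Proof of Lemma \ref{null}}

Let $\mu_n\le1$ be the mean of $P_n$, so that $\mu_n\to1$. Put $t_n=-\log u_n$, $s_0=I/(4b)<s_*$, and
\[
m_{n,s}=1-s(1-\mu_n),\qquad P_{n,s}=\frac{r_sP_n}{m_{n,s}},\qquad\kappa_n(s)=\int\log r_s\,dP_{n,s}.
\]
The functions $\kappa_n$ converge uniformly on $[0,1]$ to $\kappa(s)=\int r_s\log r_s\,dP_*$, and $\kappa(s_*)=I$. For $0<s<1$,
\begin{equation}\label{der}
\begin{gathered}
\kappa'(s)=\int(z-1)\log r_s(z)\,P_*(dz)>0,\\
m_{n,s}\,\kappa_n'(s)=\int(z-1)\log r_s(z)\,P_n(dz)+(\mu_n-1)(1-\kappa_n(s)).
\end{gathered}
\end{equation}

\paragraph{Step 1: tails of $\Lambda_s$.}
Let $\omega(z)=(1+|z|)^{-4}$. We claim that for all $s\in[s_0,1]$ and all real $a$,
\begin{equation}\label{tail}
P_n^n\{\Lambda_s\ge a\}=m_{n,s}^n\,\E_{P_{n,s}}[e^{-\Lambda_s};\Lambda_s\ge a]\le\frac{Cm_{n,s}^ne^{-a}}{\sqrt n}\,\omega\Big(\frac{a-n\kappa_n(s)}{\sqrt n}\Big).
\end{equation}
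Under $P_{n,s}$ the summands of $\Lambda_s$ have uniformly bounded fourth moments, since $r\log^4r$ is bounded on $(0,b]$. Since $Q$ is regular, $P_*$ has at least two positive support points. So, uniformly in $s\in[s_0,1]$, no interval of length $c$ contains a summand with probability above $1-c$. Under this condition the Kolmogorov--Rogozin inequality \cite{rog} says that a sum of $k$ summands lies in any given unit interval with probability at most $C/\sqrt k$.

Split $\Lambda_s$ into two halves. If $\Lambda_s\in[a,a+1]$ and $D=|a-n\kappa_n(s)|\ge2$, then one half differs from its mean by at least $D/4$. This has probability at most $Cn^2/D^4$. Conditioning on that half and applying the concentration bound to the other, we get
\[
P_{n,s}^n\{a\le\Lambda_s\le a+1\}\le Cn^{-1/2}\omega(D/\sqrt n).
\]
For $D\le2\sqrt n$ the concentration bound gives this directly. Summing over the intervals $[a+j,a+j+1]$, $j\ge0$, with weights $e^{-a-j}$ proves \eqref{tail}.

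\paragraph{Step 2: the two claims about $\Lambda_1$.}
If $H>1$, then $\kappa(1)>I$, and \eqref{tail} with $a=t_n-\log n$ gives $P_n^n\{e^{-\Lambda_1}\le nu_n\}=O(n^{-3/2}u_n)$.

If $H<1$, then $P_{n,1}\to Q$ weakly. Pass to a subsequence along which $(t_n-n\kappa_n(1))/\sqrt n$ converges in $[-\infty,\infty]$. If the limit is infinite, use \eqref{tail}. If it is finite, use the identity in \eqref{tail} and apply \eqref{llt} with $\zeta_n=0$, $J=\mathbb R$ and $\varphi\le1/(\sigma\sqrt{2\pi})$.

\paragraph{Step 3: an integral bound for Gaffke's test.}
Consider a sample with $K\le u_n$. Then $\tilde s>0$. Since $(1-\tilde s)^2V\le(n+1)b^2$ and $\Lambda_s\le nbs$, \eqref{crude} gives $K\ge ce^{-nb\tilde s}/\sqrt n$. Hence $\tilde s\ge2s_0$.

Let $\lambda=\sqrt{(1-\tilde s)/(n+1)}$, which is at most $1-\tilde s$. For $s\in[\tilde s-\lambda,\tilde s]$ we have $r_s\ge(s/\tilde s)r_{\tilde s}\ge r_{\tilde s}/2$. Therefore $|\tilde\Lambda''_s|\le4V$ and $\tilde\Lambda_{\tilde s}-\tilde\Lambda_s\le2V\lambda^2\le C$. Also $1-\tilde s\le1-s\le2(1-\tilde s)$. By \eqref{crude},
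\[
e^{-\Lambda_s}\le Cu_n\sqrt{n(1-s)}\quad\text{on }[\tilde s-\lambda,\tilde s],\qquad\text{and}\qquad\int_{\tilde s-\lambda}^{\tilde s}\sqrt{\frac n{1-s}}\,ds\ge\frac12 .
\]
For a Borel set $A$, let $A'$ consist of the points of $[s_0,n/(n+1)]$ within $n^{-1/2}$ of $A$. By Fubini's theorem, for every event $\mathcal B$,
\begin{equation}\label{fub}
P_n^n\{K\le u_n,\ \tilde s\in A,\ \mathcal B\}\le2\int_{A'}\sqrt{\frac n{1-s}}\;P_n^n\big\{e^{-\Lambda_s}\le Cu_n\sqrt{n(1-s)},\ \mathcal B\big\}\,ds .
\end{equation}
Take $\mathcal B$ to be the whole space and insert \eqref{tail}, in which $a=t_n+O(\log n)$. This gives
\begin{equation}\label{int}
P_n^n\{K\le u_n,\ \tilde s\in A\}\le Cu_n\sqrt n\int_{A'}m_{n,s}^n\,\omega\Big(\frac{t_n-n\kappa_n(s)}{\sqrt n}\Big)ds .
\end{equation}
Fix a small $\eta>0$. Since $\kappa$ is strictly increasing, the range $|s-s_*|\ge\eta$ contributes $o(u_n)$. By a change of variables, the remaining range contributes at most $Cu_n/\inf\kappa_n'$, where the infimum is over that range.

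Suppose $H<1$. The function $(z-1)\log r_s(z)$ is non-negative and non-decreasing in $s$. So \eqref{der} and the atom of $P_*$ at zero give
\[
\liminf_n\inf_{1-\eta\le s<1}\kappa_n'(s)\ge\kappa'(1-\eta)\ge(1-H)\log(1/\eta).
\]
Letting $\eta\to0$ shows that $P_n^n\{K\le u_n\}=o(u_n)$. This completes (ii).

\paragraph{Step 4: the sharp constant when $H>1$.}
By \eqref{der}, $\kappa_n'\to\kappa'$ uniformly near $s_*$, and $\kappa'(s_*)=\E_Q[\xi\zeta]$. Choose $s_n\to s_*$ with $n\kappa_n(s_n)=t_n$. If $n(1-\mu_n)\to\infty$, the factor $m_{n,s}^n$ makes \eqref{int} of order $o(u_n)$. Passing to subsequences, we may thus assume that $n(1-\mu_n)$ is bounded.

Fix $M,h>0$ and $\eta\in(0,1/3)$. Let $A=\{s:|s-s_n|\le M/\sqrt n\}$. By \eqref{int},
\[
\lim_{M\to\infty}\limsup_n u_n^{-1}P_n^n\{K\le u_n,\ \tilde s\notin A\}=0 .
\]
Let $\mathcal B$ be the event $|\Lambda''_{s_*}/n+v|>\eta v$. Here $-\Lambda''_{s_*}$ is a sum of bounded continuous functions of the $x_i$, each with $Q$-mean $v$. Also $P_{n,s}\to Q$ weakly, uniformly over $s\in A'$. Hoeffding's inequality therefore makes $P_{n,s}^n(\mathcal B)$ exponentially small. Changing measure to $P_{n,s}^n$ in \eqref{fub}, we get
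\[
P_n^n\{K\le u_n,\ \tilde s\in A,\ \mathcal B\}\le Cnu_n\sup_{s\in A'}P_{n,s}^n(\mathcal B)=o(u_n).
\]

It remains to bound the probability of $\mathcal E=\{K\le u_n,\ \tilde s\in A\}\setminus\mathcal B$. On $\mathcal E$, for $|s-\tilde s|\le h/\sqrt n$, we have $(1-2\eta)nv\le-\tilde\Lambda_s''\le(1+2\eta)nv$. Put
\[
v_1=(1+3\eta)v,\qquad D_1=s_*(1-s_*)\sqrt{2\pi v_1}\,e^{v_1h^2/2},\qquad e^{-a_n}=D_1\sqrt n\,u_n .
\]
The mean of $\Lambda_s'$ under $P_{n,s}^n$ is $n(\mu_n-1)/m_{n,s}=O(1)$. By \eqref{sharp} and Taylor's formula at $\tilde s$, each such $s$ satisfies
\begin{equation}\label{ev}
\Lambda_s\ge a_n\qquad\text{and}\qquad|\Lambda_s'-\E_{P_{n,s}}\Lambda_s'|\le v_1h\sqrt n .
\end{equation}
Let $\mathcal E_w$ be the event \eqref{ev} for $s=s_n+w/\sqrt n$. Every sample in $\mathcal E$ lies in $\mathcal E_w$ for an interval of $w$ of length $2h$, so
\[
P_n^n(\mathcal E)\le\frac1{2h}\int_{|w|\le M+h}P_n^n(\mathcal E_w)\,dw .
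\]
For fixed $w$ we have $(a_n-n\kappa_n(s))/\sqrt n\to-\kappa'(s_*)w$. Under $P_{n,s}$ the summands of $(\Lambda_s,\Lambda_s')$ are bounded and converge in law to $(\xi,\zeta)$. A change of measure and \eqref{llt} give
\[
\limsup_n\frac{P_n^n(\mathcal E_w)}{u_n}\le D_1\,\varphi(-\kappa'(s_*)w)\,\Prob\{|Z|\le v_1h\mid N=-\kappa'(s_*)w\}.
\]
These ratios are uniformly bounded by \eqref{tail}, so we may integrate the bound over $w$. Since $Z$ has variance $v$,
\[
\limsup_n\frac{P_n^n(\mathcal E)}{u_n}\le\frac{D_1\,\Prob\{|Z|\le v_1h\}}{2h\,\kappa'(s_*)}\le\frac{D_1v_1}{\kappa'(s_*)\sqrt{2\pi v}} .
\]
Let $h,\eta\to0$ and then $M\to\infty$. The last expression tends to $s_*(1-s_*)v/\E_Q[\xi\zeta]=1/G_n$, which proves (i).\hfill$\square$

\end{document}
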